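\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Rc}{\mathcal{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The cost of a homogeneous embedding on feasible linear complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the homogeneous embedding behind the solver SCS can slow
down Douglas-Rachford splitting on a feasible monotone linear complementarity
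problem. Every homogeneous step contains a step of the direct method. We show that
it reduces the tangent of the angle to a solution at least as much as that direct
step reduces the distance, apart from a total loss of at most $\pi R/2$ steps,
where $R$ is the norm of the primal-dual solution. This bound is sharp up to an
additive constant, and the loss disappears if one scalar projection is deleted
from the algorithm. We then compare asymptotic rates. At a strictly complementary
solution of a linear program the two spectra interlace, and the embedding is never
slower. For quadratic programs it can be far slower. If the direct method needs
$\nu$ iterations to reduce the error by a factor of $e$, then in dimension $d$ the
worst case for the homogeneous method is $(2/\pi^2+o(1))d^2\nu^2$ as $d\to\infty$.
The iteration count is already squared on a problem with two variables and one
constraint, from the default starting point.
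\end{abstract}

\section{Introduction}
A homogeneous embedding replaces a convex problem, which may have no solution, by
a slightly larger problem that always has one \cite{ytm,ay}. In this paper we ask
what this costs a splitting method when the original problem was feasible all
along. We work with the monotone linear complementarity problem (LCP), which
contains linear programs (LPs), convex quadratic programs (QPs), and their conic
extensions.

The solver SCS applies operator splitting to such an embedding. Its first version
treated linear cone programs \cite{ocpb}. O'Donoghue \cite{od} extended it to
monotone LCPs by finding a maximal monotone extension of the Andersen-Ye operator
and applying Douglas-Rachford (DR) splitting. He compared the result with DR
splitting applied directly to the LCP, which has essentially the same cost per
iteration. The homogeneous method was faster on 987 of 1000 random feasible QPs
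\cite[\S7.1]{od}. He observed that the direct method is the homogeneous one with its
scale variables frozen, and suggested that freeing them might help even on
feasible problems \cite[\S5.2]{od}.

Much is known about DR splitting on a single formulation. There are global linear
rates under strong monotonicity \cite{lm,gis,mv} and linear rates under error
bounds \cite{pvz}, which have recently been verified for broad classes of cone
programs \cite{dly}. Exact local rates come from the spectrum of the linearized
iteration \cite{boley,bbnpw,lfp}. The embedding has also been developed further.
Banjac \cite{banjac} extends it to sums of two convex functions, Lu and Tang
\cite{lt} combine it with the primal-dual hybrid gradient method, and Cummins,
Santamaria, and O'Donoghue \cite{cso} use it to construct a central path that lies
on a sphere. However, we know of no theorem that bounds the speed of the
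homogeneous method in terms of the speed of the direct one. The rates based on
strong monotonicity do not even apply to the homogeneous method, because the
embedded operator is never strongly monotone.

We give two comparisons. The first is global and assumes only that a solution
exists. If the error of the homogeneous iterate is measured by the tangent of its
angle to the solution ray, then each step is at least as effective as a direct
step from a rescaled point. The only exceptions are steps in which the
homogenizing variable $\tau$ is projected to zero, and together these lose at most
$\pi R/2$ steps' worth of progress. In particular, every global contraction factor
for the direct method is inherited unchanged. The loss cannot be improved by more
than six steps. The projection that causes it turns out to be redundant in the
embedded problem, and without it there is no loss.

The second comparison concerns asymptotic rates. These can still differ in either
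direction, since the two methods visit different points. We show that the
embedding changes the Jacobian of the iteration by a rank-one term. For LPs this
can only help, which proves the suggestion of \cite{od} in that case. For QPs the
rank-one term can cancel the damping supplied by the quadratic objective. The
iteration count can then be squared, and we find the worst case with its exact
leading constant.

Several ingredients are borrowed. That the inner product with a fixed point cannot
decrease is the mechanism behind \cite[Lem.~5.1]{od}. Writing a homogeneous
resolvent as a rescaled ordinary one is implicit in \cite[\S5.1]{od} and explicit
for proximal operators in \cite[\S4.2]{banjac}. Interlacing under rank-one changes
is classical \cite{golub}, as is recovering a triangular matrix from its Hermitian
part by means of the sign matrix \cite{gk,mathias}.

\paragraph{Scope}
We study the two iterations as they are stated in \cite{od}, without the adaptive
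scaling or acceleration used in software. The results on asymptotic rates assume
that the cone projection is differentiable at the solution. We report no
experiments and do not try to predict the average speedup on random problems.

\section{Splitting preliminaries}
Throughout, $\|\cdot\|$ is the Euclidean norm, $M\in\reals^{d\times d}$ satisfies
$M+M^\top\succeq0$, and $\Cc\subseteq\reals^d$ is a nonempty closed convex cone
with dual $\Cc^*$ and projection $\Pi_\Cc$. The problem LCP$(M,q,\Cc)$ asks for $z$
with
\[
\Cc\ni z\perp(Mz+q)\in\Cc^*.
\]
The optimality conditions for minimizing $(1/2)x^\top Px+c^\top x$ subject to
$b-Ax\in\Kc$, where $P\succeq0$, take this form with
\begin{equation}\label{e-qp}
z=\begin{bmatrix}x\\y\end{bmatrix},\quad
M=\begin{bmatrix}P&A^\top\\-A&0\end{bmatrix},\quad
q=\begin{bmatrix}c\\b\end{bmatrix},\quad
\Cc=\{(x,y)\mid y\in\Kc^*\}.
\end{equation}
Given a solution $z^\star$ we write
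\[
s^\star=Mz^\star+q,\quad \mu^\star=z^\star+s^\star,\quad R=\|\mu^\star\|,\quad
w^\star=(\mu^\star,1),\quad g=\|w^\star\|=\sqrt{1+R^2}.
\]
We also set $r=(I+M)^{-1}q$. Standard facts about monotone operators are taken
from \cite{bc}.

\subsection{The direct method}
For $t\geq0$, one step of DR splitting on LCP$(M,tq,\Cc)$ is the map
\[
T_t(\mu)=\mu+\Pi_\Cc(2\tilde z-\mu)-\tilde z,\qquad \tilde z=(I+M)^{-1}(\mu-tq).
\]
It is continuous in $(t,\mu)$, and $T_t(\mu)=tT(\mu/t)$ for $t>0$, where $T=T_1$.
The \emph{direct method} is $\mu^{k+1}=T(\mu^k)$, with default start $\mu^0=0$. The
map $T$ is firmly nonexpansive and fixes $\mu^\star$. Since $2\Pi_\Cc-I$ preserves
norms and $T(0)=(2\Pi_\Cc-I)(-r)$, we have $\|T(0)\|=\|r\|$.

\subsection{The homogeneous method}
The embedding operator of \cite{od} is
\[
\Qc(z,\tau)=\begin{cases}
\{(Mz+q\tau,\ -z^\top Mz/\tau-z^\top q)\}&\tau>0\\
\{(Mz,\kappa)\mid\kappa\leq-z^\top q\}&\tau=0,\ z^\top Mz=0\\
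\emptyset&\text{otherwise.}
\end{cases}
\]
It is maximal monotone \cite[Lem.~4.4]{od} and positively homogeneous, and
$u\perp v$ whenever $v\in\Qc(u)$. With $\Cc_+=\Cc\times\reals_+$, the
\emph{homogeneous method} is
\begin{equation}\label{e-hom}
\begin{split}
\tilde u^{k+1}&=(I+\Qc)^{-1}w^k\\
u^{k+1}&=\Pi_{\Cc_+}(2\tilde u^{k+1}-w^k)\\
w^{k+1}&=w^k+u^{k+1}-\tilde u^{k+1},
\end{split}
\end{equation}
with default start $w^0=(0,1)$. The map $w^k\mapsto w^{k+1}$ is nonexpansive and
positively homogeneous, and it fixes $w^\star$.

The reflection $\Rc=2(I+\Qc)^{-1}-I$ sends $u+v$ to $u-v$ for $v\in\Qc(u)$, so it
preserves norms. As it is also nonexpansive and positively homogeneous, it does not
increase the angle between two nonzero vectors.

\section{A global comparison}
We begin by isolating the direct step inside a homogeneous step, and then compare
the progress that the two make.

\subsection{The structure of one step}
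Consider one step of \eqref{e-hom}, from $w=(\mu,\eta)$ to $w^+=(\mu^+,\eta^+)$.
Name its parts
\[
\tilde u=(\tilde z,\tilde\tau),\quad
\tilde v=w-\tilde u=(\tilde s,\tilde\kappa),\quad
u=(z,\tau),\quad v=u-\Rc w=(s,\kappa).
\]
Then $\tilde v\in\Qc(\tilde u)$, so $\tilde\tau\geq0$ and
$\tilde s=M\tilde z+q\tilde\tau$. The Moreau decomposition gives
$\Cc\ni z\perp s\in\Cc^*$, $\kappa\geq0$, and $\tau\kappa=0$. Since
$u-v=\tilde u-\tilde v$,
\begin{equation}\label{e-parts}
w^+=u+\tilde v=\tilde u+v,\qquad \Delta:=w-w^+=\tilde u-u=\tilde v-v.
\end{equation}
Let $\delta=\mu-\mu^+$ be the first block of $\Delta$.

\begin{lemma}\label{l-step}
Every step satisfies
\begin{equation}\label{e-step}
\mu^+=T_{\tilde\tau}(\mu),\qquad \eta^+=\tilde\tau+\kappa,\qquad
(\mu^+)^\top\delta=-\tilde\tau\tilde\kappa,\qquad w^+\perp\Delta.
\end{equation}
If $z^\star$ is a solution, then $m=-(\mu^\star)^\top\delta-\tilde\kappa$ is
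nonnegative, and
\begin{align}
(w^\star)^\top w^+&=(w^\star)^\top w+m+\kappa,\label{e-ip}\\
\|\mu-\tilde\tau\mu^\star\|^2&=\|\mu^+-\tilde\tau\mu^\star\|^2+\|\delta\|^2
+2\tilde\tau m.\label{e-dist}
\end{align}
\end{lemma}
\begin{proof}
The first identity holds because $\tilde z=(I+M)^{-1}(\mu-\tilde\tau q)$, and the
second is part of \eqref{e-parts}. Next,
\[
(\mu^+)^\top\delta=z^\top(\tilde s-s)+\tilde s^\top(\tilde z-z)
=\tilde z^\top\tilde s=-\tilde\tau\tilde\kappa.
\]
The same computation in the last coordinate gives
$\eta^+(\eta-\eta^+)=\tilde\tau\tilde\kappa$, so $w^+\perp\Delta$.

Let $u^\star=(z^\star,1)$ and $v^\star=(s^\star,0)\in\Qc(u^\star)$. From
$(\mu^\star)^\top\delta=(z^\star)^\top(\tilde s-s)+(s^\star)^\top(\tilde z-z)$ we
obtain
\[
m=(z^\star)^\top s+(s^\star)^\top z+(\tilde u-u^\star)^\top(\tilde v-v^\star)\geq0.
\]
Equation \eqref{e-ip} follows from $\Delta=(\delta,\tilde\kappa-\kappa)$, and
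\eqref{e-dist} from $(\mu^+-\tilde\tau\mu^\star)^\top\delta=\tilde\tau m$.
\end{proof}

\subsection{Contraction of the angle}
By Lemma \ref{l-step}, step $k$ contains a direct step for the data
$\tilde\tau^{k+1}q$. That step multiplies the distance to its own fixed point by
\[
\rho_k=\frac{\|T_{\tilde\tau^{k+1}}(\mu^k)-\tilde\tau^{k+1}\mu^\star\|}
{\|\mu^k-\tilde\tau^{k+1}\mu^\star\|}\in[0,1].
\]
When $\tilde\tau^{k+1}>0$ this is just $\|T(y)-\mu^\star\|/\|y-\mu^\star\|$ at
$y=\mu^k/\tilde\tau^{k+1}$. We use the conventions $0/0=0$ and $0^0=1$. Let
$\theta_k$ be the angle between $w^k$ and $w^\star$. At the default start
$\tan\theta_0=R$, which is also the initial error of the direct method.

\begin{theorem}\label{t-global}
Let $z^\star$ be any solution and suppose that $\theta_0<\pi/2$. Then $\theta_k$ is
nonincreasing, and there are $\xi_k\in[0,1]$, with $\xi_k=0$ whenever
$\kappa^{k+1}=0$, such that
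\[
\tan\theta_{k+1}\leq\rho_k^{\,1-\xi_k}\tan\theta_k,\qquad
\sum_{k=0}^\infty\xi_k\leq\theta_0\sqrt{2+R^2}.
\]
From the default start, $\sum_k\xi_k\leq\pi R/2$.
\end{theorem}
\begin{proof}
Consider one step with $\theta<\pi/2$, and let $\ell=\|w^+\|$ and
$p=(w^\star)^\top w^+$. By \eqref{e-ip} we have $p\geq p-m-\kappa>0$, so
$\theta^+<\pi/2$. If $\theta^+=0$ we take $\xi=0$, so assume that $\theta^+>0$. Using
$w^+\perp\Delta$ and $(1-x)^{-2}\geq1+2x$ for $0\leq x<1$,
\[
1+\tan^2\theta=\frac{g^2(\ell^2+\|\Delta\|^2)}{(p-m-\kappa)^2}
\geq\frac{g^2}{p^2}\left(\ell^2+\|\delta\|^2+\frac{2\ell^2m}{p}\right).
\]
Since $1+\tan^2\theta^+=g^2\ell^2/p^2$ and $p=g\ell\cos\theta^+\leq g\ell$, this
gives
\begin{equation}\label{e-ratio}
\frac{\tan^2\theta}{\tan^2\theta^+}\geq
1+\frac{\|\delta\|^2}{\ell^2\sin^2\theta^+}+\frac{2m}{g\ell\sin^2\theta^+}.
\end{equation}
We bound both denominators by the same quantity,
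\[
E^2=\|w^+-\tilde\tau w^\star\|^2=\|\mu^+-\tilde\tau\mu^\star\|^2+\kappa^2.
\]
The distance from $w^+$ to the line spanned by $w^\star$ is $\ell\sin\theta^+$, so
$E\geq\ell\sin\theta^+>0$. By the law of cosines,
\[
E^2\geq2\tilde\tau g\ell(1-\cos\theta^+)\geq\tilde\tau g\ell\sin^2\theta^+.
\]
Substituting these into \eqref{e-ratio} and using \eqref{e-dist},
\[
\frac{\tan^2\theta}{\tan^2\theta^+}\geq1+\frac{\|\delta\|^2+2\tilde\tau m}{E^2}
=\frac{\|\mu-\tilde\tau\mu^\star\|^2+\kappa^2}
{\|\mu^+-\tilde\tau\mu^\star\|^2+\kappa^2}\geq1.
\]
Set $\xi=\kappa^2/E^2$. If $\xi=1$ this is the claimed inequality. Otherwise the
last fraction equals $\xi+(1-\xi)\rho_k^{-2}$, which is at least
$\rho_k^{-2(1-\xi)}$ by the weighted arithmetic-geometric mean inequality.

Next we show that a large $\xi$ uses up a definite amount of angle. Write
$w^\star/g=\cos\theta^+\,w^+/\ell-\sin\theta^+f$, where $f$ is a unit vector
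orthogonal to $w^+$. By \eqref{e-ip}, $f^\top\Delta=(m+\kappa)/(g\sin\theta^+)$. The
projection of $w$ onto the span of $w^+$ and $f$ is $w^++(f^\top\Delta)f$, and its
angle to $w^\star$ is $\theta^++\arctan(f^\top\Delta/\ell)$. This angle is at most
$\theta$, because projecting keeps the positive inner product with $w^\star$ and
does not increase the norm. Hence
\[
\theta-\theta^+\geq\arctan\frac{\kappa}{g\ell\sin\theta^+}
\geq\arctan\frac{\sqrt\xi}{g}\geq\xi\arctan\frac1g\geq\frac{\xi}{\sqrt{1+g^2}},
\]
where we used the concavity of $\arctan$ on $\reals_+$ and then $x\geq\sin x$.
Summing over all steps bounds $\sum_k\xi_k$.

Finally, let $\tan\theta_0=R$ and $\psi=2\theta_0/\pi$. Euler's product for the
cosine gives $\cos\theta_0\leq1-\psi^2$, and therefore
$\cos^2\theta_0\leq(1-\psi^2)/(1+\psi^2)$. This rearranges to
$\psi^2(2+R^2)\leq R^2$, which is the last claim.
\end{proof}

\begin{corollary}\label{c-rate}
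Suppose that $\|T(\mu)-\mu^\star\|\leq\rho\|\mu-\mu^\star\|$ for all $\mu$, where
$0<\rho<1$. Then from the default start the homogeneous method satisfies
\[
\tan\theta_k\leq R\rho^{\,k-\pi R/2},\qquad k=0,1,\ldots.
\]
\end{corollary}
\begin{proof}
By scaling, and by continuity at $t=0$, we have
$\|T_t(\mu)-t\mu^\star\|\leq\rho\|\mu-t\mu^\star\|$ for every $t\geq0$. So
$\rho_k\leq\rho$ in Theorem \ref{t-global}.
\end{proof}

The corresponding bound for the direct method is
$\|\mu^k-\mu^\star\|\leq R\rho^k$. The hypothesis holds, for instance, when
$M+M^\top\succ0$, and then any of the contraction factors in \cite{gis,mv} that
applies to $T$ can be used.

\subsection{Recovering a solution}
A small angle gives an accurate solution of the original problem.

\begin{lemma}\label{l-recover}
If $\theta_k<\pi/2$ and $R\tan\theta_k<1$, then $\tau^{k+1}>0$ and
\[
\|z^{k+1}/\tau^{k+1}-z^\star\|\leq\frac{(1+R^2)\tan\theta_k}{1-R\tan\theta_k}.
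\]
\end{lemma}
\begin{proof}
We have $\Rc w^\star=(z^\star-s^\star,1)$ and $\|z^\star-s^\star\|=R$. Since $\Rc$
does not increase angles, $\Rc w^k$ is a positive multiple of $\Rc w^\star+f$, where
$f=(f_z,f_\tau)\perp\Rc w^\star$ and $\|f\|\leq g\tan\theta_k$. Orthogonality implies
$|f_\tau|\leq R\|f\|/g\leq R\tan\theta_k<1$. Thus $\tau^{k+1}>0$, and
$z^{k+1}/\tau^{k+1}$ is the projection onto $\Cc$ of
\[
z^\star-s^\star+\frac{f_z-f_\tau(z^\star-s^\star)}{1+f_\tau}.
\]
The numerator has norm at most $g\|f\|$, and $\Pi_\Cc(z^\star-s^\star)=z^\star$.
\end{proof}

In the setting of Corollary \ref{c-rate} the error is therefore at most
$\epsilon\leq1$ once
\[
k\geq\frac{\pi R}{2}+\frac{\log(2R(1+R^2)/\epsilon)}{\log(1/\rho)}.
\]

\section{The projection of $\tau$}
The loss in Theorem \ref{t-global} occurs only in steps with $\kappa>0$, that is,
when the projection onto $\reals_+$ is active. Here we show that the loss is real,
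and that it can be avoided.

\subsection{A lower bound for every problem}
The homogeneous method has no candidate solution $z^k/\tau^k$ while $\tau^k=0$. The
next result shows that this state lasts a long time whenever $r$ is large, however
easy the problem is.

\begin{theorem}\label{t-delay}
For every monotone LCP, the homogeneous method from the default start has
$\tau^k=0$ for $1\leq k\leq\pi\|r\|/2-4$.
\end{theorem}
\begin{proof}
Let $\beta=\|r\|$ and fix $0\leq k\leq\pi\beta/2-5$, so that $\beta>3$. We show that
$\tau^{k+1}=0$. In the first step $\tilde\tau=1/(1+\beta^2)$,
$\tilde z=-\tilde\tau r$, and $\tilde\kappa=\beta^2\tilde\tau$. Hence
\[
\Rc w^0=\frac{(-2r,\ 1-\beta^2)}{1+\beta^2},\qquad
w^1-w^0=\frac{(T(0),\ -1)}{1+\beta^2}.
\]
The first step has squared length $1/(1+\beta^2)$, and by nonexpansiveness no later
step is longer. Since $w^{j+1}\perp w^j-w^{j+1}$, we get
$\|w^{j+1}\|^2\geq(\beta^2-j)/(1+\beta^2)$. So for $j<k$ the angle between $w^j$ and
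$w^{j+1}$ is acute, with tangent at most $(\beta^2-j)^{-1/2}$. The angle between
$w^0$ and $w^k$ is then at most
\[
\frac{k}{\sqrt{\beta^2-k}}\leq\frac{k}{\beta-\pi/2}\leq\frac\pi2-\frac2\beta,
\]
where the last inequality uses $2+\pi^2/4<5$. The same bound holds for $\Rc w^0$ and
$\Rc w^k$. The angle between $\Rc w^0$ and $(0,-1)$ is
$2\arctan(1/\beta)\leq2/\beta$. Therefore $\Rc w^k$ is within $\pi/2$ of $(0,-1)$, and
its last entry is nonpositive.
\end{proof}

It follows that $\pi R/2$ in Corollary \ref{c-rate} cannot be replaced by any
$k_0(R)<\pi R/2-6$ when $R\geq4$. To see this, minimize $(L/2)(x-R)^2$ over
$x\in\reals$, for which $\rho=1/(1+L)$ and $\|r\|=RL/(1+L)$. Let $k$ be the integer in
$[\pi R/2-6,\pi R/2-5)$. For large $L$, Theorem \ref{t-delay} gives $\tau^{k+1}=0$, so
$\tan\theta_k\geq1/R$ by Lemma \ref{l-recover}. But $R\rho^{k-k_0}\to0$ as
$L\to\infty$ if $k_0<k$. On these problems a single direct step has error $R/(1+L)$.

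The overhead matters less when the data are normalized. No step of the direct
method from its default start is longer than $\|r\|$, so if $\|r\|\leq1$ that method
itself needs at least $R-\epsilon$ steps to come within $\epsilon$ of $\mu^\star$.

\subsection{Removing the projection}
The domain of $\Qc$ already forces $\tau\geq0$. Moreover, at $\tau=0$ the set
$\Qc(z,\tau)$ is closed under decreasing the last entry. Writing $N$ for the normal
cone operator, we conclude that
\[
\Qc+N_{\Cc\times\reals_+}=\Qc+N_{\Cc\times\reals}.
\]
So we may replace $\Cc_+$ by $\Cc\times\reals$ in \eqref{e-hom} without changing the
embedded problem. This yields Algorithm \ref{a-free}, which differs from the
homogeneous method only in its scalar updates.

\begin{algorithm}[ht]
\caption{The homogeneous method without the projection of $\tau$}\label{a-free}
\begin{algorithmic}
\State initialize $\mu^0=0$, $\eta^0=1$
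\For{$k=0,1,\ldots$}
\State $(\tilde z^{k+1},\tilde\tau^{k+1})=(I+\Qc)^{-1}(\mu^k,\eta^k)$
\State $z^{k+1}=\Pi_\Cc(2\tilde z^{k+1}-\mu^k)$,\quad
$\tau^{k+1}=2\tilde\tau^{k+1}-\eta^k$
\State $\mu^{k+1}=\mu^k+z^{k+1}-\tilde z^{k+1}$,\quad $\eta^{k+1}=\tilde\tau^{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{c-free}
For any solution $z^\star$, Algorithm \ref{a-free} satisfies
$\tan\theta_{k+1}\leq\rho_k\tan\theta_k$ at every step. Under the hypothesis of
Corollary \ref{c-rate} it satisfies $\tan\theta_k\leq R\rho^k$.
\end{corollary}
\begin{proof}
Now $\kappa=0$ at every step. The proofs of Lemma \ref{l-step} and Theorem
\ref{t-global} do not use the sign of $\tau$, so they apply with $\xi_k=0$.
\end{proof}

Algorithm \ref{a-free} also avoids the trivial limit on strongly infeasible
problems. Let $\lambda$ be a certificate, so that
$\Cc\ni\lambda\perp M\lambda\in\Cc^*$ and $q^\top\lambda<0$. Then
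$\bar w=(\lambda+M\lambda,0)$ is a fixed point. Applying \eqref{e-parts} to the first
step and using $(M+M^\top)\lambda=0$ gives
\[
\bar w^\top w^1=\lambda^\top s+(M\lambda)^\top z-\tilde\tau q^\top\lambda>0.
\]
As in \cite[Lem.~5.1]{od}, letting $t\to\infty$ in
$\|w^k-t\bar w\|\leq\|w^1-t\bar w\|$ shows that
$\bar w^\top w^k\geq\bar w^\top w^1$ for all $k\geq1$. We make no further claim about
how the change affects the recovery of certificates.

\section{A comparison of local rates}\label{s-local}
Theorem \ref{t-global} evaluates the direct map at points chosen by the homogeneous
method, so it does not compare two separate runs. For that we turn to asymptotic
rates. Near $w^\star$ the projection of $\tau$ is inactive, so this section applies
equally to \eqref{e-hom} and to Algorithm \ref{a-free}.

\subsection{Linearization}
Assume that $\Pi_\Cc$ is differentiable at $z^\star-s^\star$, with Jacobian $D$. Then
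$T$ is differentiable at $\mu^\star$, with Jacobian
\[
J=\tfrac12\left(I+(2D-I)(I-M)(I+M)^{-1}\right).
\]
Since $\|J\|\leq1$, the range $V$ of $I-J$ is the orthogonal complement of its
nullspace. We ignore the trivial case $V=\{0\}$. On $V$ define
\[
B=J(I-J)^{-1},\qquad a=\Pi_V\mu^\star,\qquad G=I+aa^\top,\qquad
\hat B=G^{-1/2}BG^{-1/2}.
\]
Firm nonexpansiveness gives $(Jy)^\top(I-J)y\geq0$, so $B$ and $\hat B$ are monotone.
The restriction of $J$ to $V$ is $B(I+B)^{-1}$.

By homogeneity, \eqref{e-hom} induces a map $\hat T:\mu/\eta\mapsto\mu^+/\eta^+$ near
$\mu^\star$.

\begin{lemma}\label{l-jac}
The map $\hat T$ is differentiable at $\mu^\star$, with Jacobian
\[
\hat J=J\left(I+\mu^\star(\mu^\star)^\top(I-J)\right)^{-1}.
\]
The eigenvalues of $\hat J$ other than $1$ are those of $\hat B(I+\hat B)^{-1}$.
\end{lemma}
\begin{proof}
Take $w=(x,1)$ near $w^\star$, and put $t=1/\tilde\tau$ and $y=tx$. As $\kappa=0$ and
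$1=\tilde\tau+\tilde\kappa$, Equation \eqref{e-step} reads
\[
\hat T(x)=T(y),\qquad t=1-T(y)^\top(y-T(y)).
\]
The resolvent is Lipschitz, so $t-1$ and $y-\mu^\star$ are $O(\|x-\mu^\star\|)$. Up to
terms of order $o(\|x-\mu^\star\|)$ we therefore have
$t-1=-(\mu^\star)^\top(I-J)(y-\mu^\star)$ and
\[
x-\mu^\star=\left(I+\mu^\star(\mu^\star)^\top(I-J)\right)(y-\mu^\star).
\]
The matrix here has determinant $1+(\mu^\star)^\top(I-J)\mu^\star\geq1$, and the
formula for $\hat J$ follows.

Clearly $\hat J$ is the identity on $V^\perp$. Given $y'$, let $f=(I-J)y'$ and
$x'=y'+\mu^\star(\mu^\star)^\top f$. Then $\Pi_Vx'=(G+B)f$ and
$\Pi_V\hat Jx'=\Pi_VJy'=Bf$. So $\hat J$ is block triangular, with diagonal blocks $I$
and $B(G+B)^{-1}$. The second block is similar to $\hat B(I+\hat B)^{-1}$.
\end{proof}

The \emph{local rates} $\varrho,\hat\varrho<1$ of the two methods are the spectral
radii of $B(I+B)^{-1}$ and $\hat B(I+\hat B)^{-1}$. When $V=\reals^d$, each equals the
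supremum of $\limsup_k\|x^k-\mu^\star\|^{1/k}$ over the orbits $(x^k)$ of the
corresponding map that converge to $\mu^\star$ \cite[Thm.~10.1.4]{or}.

\subsection{Linear programs}
For an LP the matrix $M$ is skew-symmetric and $\Cc$ is a product of copies of
$\reals$ and $\reals_+$. Differentiability then means strict complementarity, which
is automatic if the primal-dual solution is unique. All strictly complementary
solutions have the same active set, so $T$ is the same affine map near each of the
corresponding fixed points. Consequently $J$ and $a$ do not depend on which one is
chosen. The iteration \eqref{e-hom} is linear near $w^\star$, so $\varrho$ and
$\hat\varrho$ are the exact worst-case rates of convergence to such solutions, even
if they are not unique and the two methods select different ones.

In this case $2J-I$ is orthogonal. Hence $(Jy)^\top(I-J)y=0$ for all $y$, so $B$ and
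$\hat B$ are skew-symmetric, and they have the same rank $2l$. If $l=0$ both rates
vanish. Otherwise $J$ has $l$ conjugate pairs of nonreal eigenvalues, with moduli
$\varrho=\varrho_1\geq\cdots\geq\varrho_l$, and its other eigenvalues are $0$ or $1$.
Define $\hat\varrho_j$ in the same way from $\hat J$, and put $\varrho_{l+1}=0$.

\begin{theorem}\label{t-lp}
At a strictly complementary solution of an LP,
\[
\varrho_1\geq\hat\varrho_1\geq\varrho_2\geq\hat\varrho_2\geq\cdots
\geq\varrho_l\geq\hat\varrho_l.
\]
In particular $\hat\varrho\leq\varrho$. This inequality is strict if and only if
$\varrho_2<\varrho_1$ and $\mu^\star$ is not orthogonal to the real invariant plane of
the slowest pair of $J$.
\end{theorem}
\begin{proof}
Let $\sigma_1\geq\cdots\geq\sigma_l$ be the positive eigenvalues of the Hermitian
matrix $iB$, and let $\hat\sigma_j$ be those of $i\hat B$. Then
$\varrho_j=\sigma_j/(1+\sigma_j^2)^{1/2}$, and likewise for $\hat\varrho_j$. By the
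Courant-Fischer theorem on the complexification of $V$,
\[
\hat\sigma_j=\max_{\dim W=j}\ \min_{0\neq x\in W}\
\frac{x^*(iB)x}{\|x\|^2+|a^\top x|^2}.
\]
On an optimal subspace the numerator is positive, so $\hat\sigma_j\leq\sigma_j$. For
$j<l$, choosing $W$ orthogonal to $a$ inside the span of the top $j+1$ eigenvectors
of $iB$ gives $\hat\sigma_j\geq\sigma_{j+1}$.

We have $\hat\sigma_1=\sigma_1$ exactly when some eigenvector for $\sigma_1$ is
orthogonal to $a$. This always happens if $\sigma_1$ is a multiple eigenvalue. If it
is simple, it happens exactly when $a$, or equivalently $\mu^\star$, is orthogonal to
the real and imaginary parts of its eigenvector.
\end{proof}

The gain can be arbitrarily large. For the scalar problem of minimizing $cx$ subject
to $hx=b$ we have $\sigma_1=1/h$, and taking determinants gives
$\hat\sigma_1=1/(hg)$. As $h\downarrow0$ with $R$ fixed,
$\log\hat\varrho/\log\varrho\to1+R^2$. On the other hand, interlacing shows that the
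embedding can never do better than to remove the slowest pair.

\subsection{Quadratic programs}
In general we measure speed by
\[
\nu=\frac{\varrho}{1-\varrho},\qquad \hat\nu=\frac{\hat\varrho}{1-\hat\varrho}.
\]
Since $\nu\leq1/\log(1/\varrho)\leq\nu+1$, these are, to within one, the asymptotic
numbers of iterations needed to reduce the error by a factor of $e$.

We need two properties of the $n\times n$ matrix $\Sigma$ with entries
$\Sigma_{jk}=\operatorname{sign}(j-k)$. Let $\ones$ be the vector of ones and let
$\Pi$ be the orthogonal projection onto $\ones^\perp$.

\begin{lemma}\label{l-sign}
The eigenvalues of $\Pi\Sigma\Pi$ on $\ones^\perp$ are $-i\cot(\pi j/n)$ for
$j=1,\ldots,n-1$. For every $y\in\mathbb{C}^n$,
\[
|y^*\Sigma y|\leq(n/\pi)\|y\|^2+2\sqrt{n/3}\,\|y\|\,|\ones^\top y|.
\]
\end{lemma}
\begin{proof}
Let $\omega=e^{2\pi ij/n}\neq1$ and $f=(1,\omega,\ldots,\omega^{n-1})$. Summing
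geometric series gives $(\omega-1)\Sigma f=(\omega+1)f-2\cdot\ones$, which proves the
first claim. So the skew-symmetric matrix $\Pi\Sigma\Pi$ has norm at most $n/\pi$.
Now expand $y^*\Sigma y$ with $y=\Pi y+(\ones^\top y/n)\ones$, and use
$\ones^\top\Sigma\ones=0$ and $\|\Sigma\ones\|^2=n(n^2-1)/3$.
\end{proof}

\begin{theorem}\label{t-qp}
For every monotone LCP in dimension $d$, at any solution where
$\Pi_\Cc$ is differentiable at $z^\star-s^\star$,
\[
\hat\nu\leq2(1+d/\pi)^2\nu^2+\tfrac73d\nu+\tfrac12.
\]
Conversely, for every $d\geq3$ and $\nu>0$ there is a family of equality-constrained
QPs, with $P$ of rank one and with these values of $d$ and $\nu$, over which
\[
\sup\hat\nu\geq2\nu^2\cot^2(\pi/d).
\]
Thus for each $\nu>0$ the worst case is $(2/\pi^2+o(1))d^2\nu^2$ as $d\to\infty$.
\end{theorem}
\begin{proof}
For $\Re\beta\geq0$ let $\phi(\beta)=|\beta|^2/(1+2\Re\beta)$. If
$\lambda=\beta/(1+\beta)$, then $|\lambda|^2/(1-|\lambda|^2)=\phi(\beta)$. So the
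largest value $\Phi$ of $\phi$ on the spectrum of $\hat B$ equals
$\hat\nu^2/(1+2\hat\nu)$, and
\begin{equation}\label{e-Phi}
2\Phi\leq\hat\nu\leq2\Phi+\tfrac12.
\end{equation}
Each eigenvalue of $\hat B$ has the form $x^*Bx/x^*Gx$ with $\|x\|=1$. Since
$x^*Gx\geq1$, and $\phi(t\beta)\leq\phi(\beta)$ for $0<t\leq1$, it suffices to bound
$\phi(x^*Bx)$ for unit vectors $x$.

Let $n=\dim V\leq d$. Each eigenvalue $\beta_j$ of $B$ satisfies
$|\beta_j|\leq\varrho(1+|\beta_j|)$, so $|\beta_j|\leq\nu$. Choose a unitary basis in
which $B$ is lower triangular, and let $H=(B+B^*)/2\succeq0$. With $\circ$ denoting
the entrywise product,
\[
B=H+i\operatorname{diag}(\Im\beta_j)+\Sigma\circ H,\qquad H_{jj}=\Re\beta_j\leq\nu.
\]
Write $H=\sum_kh_kh_k^*$ and $y_k=\bar h_k\circ x$. Then
\[
x^*(\Sigma\circ H)x=\sum_ky_k^*\Sigma y_k,\qquad
\sum_k\|y_k\|^2=\sum_jH_{jj}|x_j|^2\leq\nu,
\]
and $\alpha:=\Re x^*Bx=\sum_k|\ones^\top y_k|^2\leq n\nu$. Lemma \ref{l-sign} and two
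applications of the Cauchy-Schwarz inequality give
\[
|\Im x^*Bx|^2\leq\left((1+n/\pi)\nu+2\sqrt{n\nu\alpha/3}\right)^2
\leq\left((1+n/\pi)^2\nu^2+\tfrac23n\nu\right)(1+2\alpha).
\]
Also $\alpha^2/(1+2\alpha)\leq n\nu/2$. Hence
$\Phi\leq(1+d/\pi)^2\nu^2+\frac76d\nu$, and \eqref{e-Phi} yields the upper bound.

For the converse let $n=d$ and take
\[
B=\nu(\ones\ones^\top+\Sigma),\qquad M=B^{-1},\qquad q=-tM\ones,\qquad\Cc=\reals^d.
\]
The matrix $B$ is lower triangular with every diagonal entry equal to $\nu$, and
$M+M^\top=M^\top(B+B^\top)M$ is positive semidefinite of rank one. Here
$J=(I+M)^{-1}=B(I+B)^{-1}$, so the notation is consistent and $\varrho=\nu/(1+\nu)$
for every $t$. Since $a=\mu^\star=t\ones$, as $t\to\infty$ we have $G^{-1/2}\to\Pi$ and
$\hat B\to\nu\Pi\Sigma\Pi$. By Lemma \ref{l-sign}, $\Phi\to\nu^2\cot^2(\pi/d)$, and
\eqref{e-Phi} yields the lower bound.

It remains to check that these problems are QPs. Let $F$ be the matrix that reverses
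the order of the coordinates. Then $FBF=B^\top$, so $FMF=M^\top$. The symmetric part
of $M$ commutes with $F$ and has rank one, so its range lies in one of the two
eigenspaces of $F$. The skew-symmetric part anticommutes with $F$, so it maps each
eigenspace into the other. In an orthonormal basis adapted to these eigenspaces $M$
has the form \eqref{e-qp}, with $P$ of rank one and $\Kc=\{0\}$. As $\Cc=\reals^d$,
this change of basis affects neither method.
\end{proof}

The construction shows where the slowdown comes from. Locally, the embedding shrinks
$B$ along the direction of the solution. If the symmetric part of $B$ is concentrated
in that direction, then what remains is nearly skew-symmetric, and the error rotates
with almost no damping.

\section{An example with two variables}
A local rate is a worst case over starting points, and one might hope that the
default start avoids it. We now show that it does not. For small $h>0$ let
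$R=h^{-1/2}$ and consider
\begin{equation}\label{e-ex}
\begin{array}{ll}
\mbox{minimize}&(h/2)(x_1+x_2/2-R)^2\\
\mbox{subject to}&hx_2=0.
\end{array}
\end{equation}
In the variables $(x_1,x_2,y)$ we have $\Cc=\reals^3$, $z^\star=\mu^\star=(R,0,0)$, and
\[
M=hM_0,\qquad
M_0=\begin{bmatrix}1&1/2&0\\1/2&1/4&1\\0&-1&0\end{bmatrix},\qquad
q=-hR\begin{bmatrix}1\\1/2\\0\end{bmatrix}.
\]

\begin{theorem}\label{t-ex}
There are absolute constants $c_0,c_1,h_0>0$ such that the following holds on
problem \eqref{e-ex} for all $h\leq h_0$ and $k\geq0$, from the default starts. The
direct method satisfies
\[
\|\mu^k-z^\star\|\leq c_0e^{-c_1hk}\|z^\star\|.
\]
The homogeneous method coincides with Algorithm \ref{a-free} and satisfies
\[
\|\mu^k/\eta^k-z^\star\|\geq\tfrac25e^{-2h^2k}\|z^\star\|.
\]
\end{theorem}
\begin{proof}
The characteristic polynomial of $M_0$ is $\lambda^3-\frac54\lambda^2+\lambda-1$, whose
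roots have positive real part by the Routh-Hurwitz criterion. By Lyapunov's theorem
$M_0$ is strongly monotone in some inner product. Since
$\mu^k-z^\star=-(I+hM_0)^{-k}z^\star$, the first bound follows.

We turn to the homogeneous method. All implied constants below are absolute, and $h$
is sufficiently small.

\emph{The recursion.} If $\eta>0$ then $\tilde\tau>0$. Otherwise
$\tilde z^\top M\tilde z=0$, which here implies $q^\top\tilde z=0$ and so
$\eta=\tilde\kappa\leq0$. Put $U^+=(\tilde z_1+\tilde z_2/2)/(R\tilde\tau)$. Since
$hR^2=1$, we have $\tilde\kappa/\tilde\tau=U^+(1-U^+)\leq1/4$. Thus $\kappa=0$ and
$w^+=\tilde u$ at every step. Moreover
\[
t:=\eta/\eta^+=1+U^+(1-U^+)\in(0,5/4],\qquad\text{so}\qquad -0.62<U^+<1.62.
\]
Write $\mu=(x_1,x_2,y)$ and $\zeta=x_2+iy$, and define
\[
(X_1,X_2,Y,Z)=\frac{(x_1,x_2,y,\zeta)}{R\eta},\qquad U=X_1+X_2/2,\qquad\omega=1-U.
\]
The equation $\mu=\mu^++M\mu^++q\eta^+$ gives
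\begin{align}
x_1^+-x_1&=hR\eta^+\omega^+,&(1-ih)\zeta^+&=\zeta+(x_1^+-x_1)/2,\label{e-r1}\\
(1-ih)Z^+&=tZ+h\omega^+/2,&
(1+UU^++\tfrac54h)\,\omega^+&=\omega+hY^+/2.\label{e-r2}
\end{align}
The last of these is $tU=U^+-\frac54h\omega^++hY^+/2$, with $t=1+U^+\omega^+$
substituted.

\emph{The initial phase.} Let $K=\lceil5h^{-1/2}\rceil$, and let $k_1\leq\infty$ be the
first index with $\omega^{k_1}\leq h$. We claim that $\omega^k>0$ for
$k\leq\min(k_1,K)$. We have $\omega^0=1$. Suppose that $\omega^0,\ldots,\omega^k>0$ with
$k\leq K$. By \eqref{e-r1}, $x_1$ has been increasing, and
\[
\zeta^k=\tfrac12\sum_{j=1}^k(1-ih)^{j-k-1}(x_1^j-x_1^{j-1}).
\]
Since $|(1-ih)^{-j}-1|\leq jh$, it follows that
\begin{equation}\label{e-early}
Z^k=(\tfrac12+O(h^{1/2}))X_1^k,\qquad U^k=(\tfrac54+O(h^{1/2}))X_1^k\in[0,1).
\end{equation}
So $Z^k=O(1)$ and $Y^k=O(h^{1/2})$, and by \eqref{e-r2} the same estimates hold at
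index $k+1$. Therefore
\begin{equation}\label{e-scalar}
(1+U^kU^{k+1}+\tfrac54h)\,\omega^{k+1}=\omega^k+O(h^{3/2}).
\end{equation}
The bracket is positive, so $\omega^k>h$ implies $\omega^{k+1}>0$. This proves the
claim.

Next we show that $k_1\leq K$. In the range just considered, \eqref{e-scalar} gives
$U^+-U\geq(UU^++h)/2$ as long as $U^+\leq1/2$. So $U$ reaches $h^{1/2}$ within
$\lceil2h^{-1/2}\rceil$ steps, after which $1/U$ falls by at least $1/2$ per step.
Hence $U$ exceeds $1/2$ by step $4h^{-1/2}+2$. If $U>1/2$ and $\omega>h$, then
\eqref{e-scalar} gives first $UU^+\geq1/5$ and then $\omega^+\leq\frac67\omega$. So
$O(\log(1/h))$ further steps suffice.

At $k_1$ we have $0<\omega\leq h$. By \eqref{e-early}, $X_1=\frac45+O(h^{1/2})$ and
$Z=\frac25+O(h^{1/2})$ there. As $w$ is a positive multiple of $(X_1,X_2,Y,h^{1/2})$,
\begin{equation}\label{e-k1}
\tan\theta_{k_1}=\tfrac12+O(h^{1/2}),\qquad
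|\zeta^{k_1}|/\|w^{k_1}\|=1/\sqrt5+O(h^{1/2})\geq\tfrac25.
\end{equation}

\emph{The slow phase.} For $k\geq k_1$, Theorem \ref{t-global} gives
$\tan\theta_k\leq0.6$. The $x_2$ and $y$ axes are orthogonal to $w^\star$, so
\[
|Z|\leq0.6(|X_1|+h^{1/2})\leq0.6(|U|+|Z|/2+h^{1/2}),
\]
and hence $|Z|\leq2$. We claim that $|\omega|\leq3h|Z|$ for all $k\geq k_1$. This
holds at $k_1$. If it holds at some index, then $U=1+O(h)$, so the bracket in the
second equation of \eqref{e-r2} exceeds $0.3$ and $\omega^+=O(h)$. That bracket is
then $2+O(h)$, and $t=1+O(h)$. The two equations in \eqref{e-r2} now give
\[
|Z|\leq(1+O(h))|Z^+|+h|\omega^+|,\qquad
(2-O(h))|\omega^+|\leq3h|Z|+h|Z^+|/2.
\]
Together these imply $|\omega^+|\leq2h|Z^+|$, which proves the claim.

By \eqref{e-r1} it follows that, for $k\geq k_1$,
\[
|\zeta^k|\leq(|1-ih|+\tfrac32h^2)|\zeta^{k+1}|\leq e^{2h^2}|\zeta^{k+1}|.
\]
The norm of $w^k$ is nonincreasing by \eqref{e-step}, so \eqref{e-k1} gives
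$\sin\theta_k\geq|\zeta^k|/\|w^k\|\geq\frac25e^{-2h^2k}$ for $k\geq k_1$. For $k<k_1$ we
have $\sin\theta_k\geq\sin\theta_{k_1}\geq\frac25$. Finally,
$\|\mu^k/\eta^k-z^\star\|=\|w^k/\eta^k-w^\star\|\geq g\sin\theta_k$, and $g\geq R$.
\end{proof}

To reach relative accuracy $\epsilon\leq1/5$ on this problem, the direct method needs
$O(h^{-1}\log(1/\epsilon))$ iterations and the homogeneous method needs
$\Omega(h^{-2}\log(1/\epsilon))$. Here $\|r\|=O(h^{1/2})$, so the slowdown is unrelated
to the delay in Theorem \ref{t-delay}.

\section{Conclusion}
We compared DR splitting on a feasible monotone LCP with DR splitting on its
homogeneous embedding. Measured by the tangent of the angle to the solution, the
homogeneous method keeps the progress of the direct steps that it contains, up to a
sharp total loss of $\pi R/2$ steps. Deleting the projection of $\tau$ removes that
loss. Locally the embedding is a rank-one change of metric. At strictly complementary
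solutions of LPs this never worsens the rate. For QPs it can square the iteration
count, and no worse dependence is possible in fixed dimension.

\begin{thebibliography}{99}\small
\bibitem{ay} E.~D. Andersen and Y.~Ye, \emph{On a homogeneous algorithm for the
monotone complementarity problem}, Math. Program., 84 (1999), pp.~375--399.

\bibitem{banjac} G.~Banjac, \emph{Homogeneous self-dual embedding via perspective
functions}, arXiv:2607.22278, 2026.

\bibitem{bbnpw} H.~H. Bauschke, J.~Y. Bello Cruz, T.~T.~A. Nghia, H.~M. Phan, and
X.~Wang, \emph{The rate of linear convergence of the Douglas-Rachford algorithm for
subspaces is the cosine of the Friedrichs angle}, J. Approx. Theory, 185 (2014),
pp.~63--79.

\bibitem{bc} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone
Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{boley} D.~Boley, \emph{Local linear convergence of the alternating direction
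method of multipliers on quadratic or linear programs}, SIAM J. Optim., 23 (2013),
pp.~2183--2207.

\bibitem{cso} M.~Cummins, M.~Santamaria, and B.~O'Donoghue, \emph{Strongly monotone
central path equations for quadratic cone programs}, arXiv:2611.18403, 2026.

\bibitem{dly} L.~Ding, H.~Lu, and J.~Yang, \emph{On the local linear convergence of
operator splitting methods for conic programming}, arXiv:2608.16054, 2026.

\bibitem{gis} P.~Giselsson, \emph{Tight global linear convergence rate bounds for
Douglas-Rachford splitting}, J. Fixed Point Theory Appl., 19 (2017), pp.~2241--2270.

\bibitem{gk} I.~C. Gohberg and M.~G. Krein, \emph{Theory and Applications of Volterra
Operators in Hilbert Space}, American Mathematical Society, 1970.

\bibitem{golub} G.~H. Golub, \emph{Some modified matrix eigenvalue problems}, SIAM
Rev., 15 (1973), pp.~318--334.

\bibitem{lfp} J.~Liang, J.~Fadili, and G.~Peyr\'e, \emph{Local convergence properties
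of Douglas-Rachford and ADMM}, arXiv:1606.02116, 2016.

\bibitem{lm} P.-L. Lions and B.~Mercier, \emph{Splitting algorithms for the sum of two
nonlinear operators}, SIAM J. Numer. Anal., 16 (1979), pp.~964--979.

\bibitem{lt} H.~Lu and B.~Tang, \emph{H-PDLP: GPU-accelerated linear programming via
generalized PDHG and homogeneous self-dual embedding}, arXiv:2610.17695, 2026.

\bibitem{mathias} R.~Mathias, \emph{The Hadamard operator norm of a circulant and
applications}, SIAM J. Matrix Anal. Appl., 14 (1993), pp.~1152--1167.

\bibitem{mv} W.~M. Moursi and L.~Vandenberghe, \emph{Douglas-Rachford splitting for the
sum of a Lipschitz continuous and a strongly monotone operator}, J. Optim. Theory
Appl., 183 (2019), pp.~179--198.

\bibitem{od} B.~O'Donoghue, \emph{Operator splitting for a homogeneous embedding of the
linear complementarity problem}, SIAM J. Optim., 31 (2021), pp.~1999--2023;
arXiv:2004.02177.

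\bibitem{ocpb} B.~O'Donoghue, E.~Chu, N.~Parikh, and S.~Boyd, \emph{Conic optimization
via operator splitting and homogeneous self-dual embedding}, J. Optim. Theory Appl.,
169 (2016), pp.~1042--1068.

\bibitem{or} J.~M. Ortega and W.~C. Rheinboldt, \emph{Iterative Solution of Nonlinear
Equations in Several Variables}, Academic Press, 1970.

\bibitem{pvz} J.~Pe\~na, J.~C. Vera, and L.~F. Zuluaga, \emph{Linear convergence of the
Douglas-Rachford algorithm via a generic error bound condition}, arXiv:2111.06071,
2021.

\bibitem{ytm} Y.~Ye, M.~J. Todd, and S.~Mizuno, \emph{An $O(\sqrt nL)$-iteration
homogeneous and self-dual linear programming algorithm}, Math. Oper. Res., 19 (1994),
pp.~53--67.
\end{thebibliography}

\end{document}
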